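\documentclass[11pt]{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\err}{\mathcal E}
\newcommand{\pseudo}{\mathcal R}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\cond}{\,|\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On the minimax regret of prediction with expert advice\\
under arbitrary mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

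\begin{abstract}
We determine, up to universal constants, the minimax regret of prediction with
expert advice on dependent losses, for every profile of mixing coefficients,
when a Bernstein condition is imposed only on the marginal distribution.
One parameter-free variant of Hedge attains all these rates and is also
worst-case optimal. The cost of dependence is smaller than a loss of effective
sample size, and smaller than an additive term in the mixing time.
With $M$ experts, gap $\Delta$ and mixing time $\tau$, the optimal regret is of
order $(1/\Delta+\sqrt{\tau/\Delta})\log M$, although identifying the best expert
may take $\tau(\log M)/\Delta^2$ rounds. The i.i.d.\ rate $(\log M)/\Delta$ even
survives long memory: if the influence of the past decays as $k^{-a}$, it is
attainable exactly when $a\geq1/2$. Hedge with decreasing learning rate is
polynomially suboptimal in this setting. The upper bounds come from a regret
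inequality for individual sequences that contains a negative switching cost.
\end{abstract}

\section{Introduction}

In prediction with expert advice \citep{fs97,cbl06}, a learner combines $M$
experts over $T$ rounds and is compared with the best of them. The optimal regret
on arbitrary losses is of order $\sqrt{T\log M}$. Stochastic losses can be much
easier. \citet{mg19} proved that on i.i.d.\ losses with a gap $\Delta$ the optimal
regret is of order $(\log M)/\Delta$, and that Hedge with its usual decreasing
learning rate attains it. Under a $(\beta,B)$-Bernstein condition, second-order
algorithms reach, up to iterated logarithms, the rate
\begin{equation}\label{eq:iid}
 r_T=(B\log M)^{\frac1{2-\beta}}\,T^{\frac{1-\beta}{2-\beta}}
\end{equation}
\citep{gsv14,kgv16}.

These results cover dependent losses when the gap or Bernstein condition holds
conditionally on the past. One expert must then be the best in every round,
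whatever has happened before. This fails for ordinary time series, in which an
expert that is worse on average can be predictably better for long periods.
It is more natural to assume that the \emph{marginal} distribution is easy and
that the process forgets its past at some rate. We ask what the optimal regret
is under these assumptions.

\paragraph{Our contribution.}
We answer this question for all mixing rates. Let $\varphi(k)$ and $b(k)$ bound,
almost surely and on average respectively, the total variation distance between
the marginal law and the conditional law of the loss vector $k$ rounds ahead.
The two profiles matter only through the number
\begin{equation}\label{eq:D}
 D_T=\inf_{n\geq0}\big\{\Phi(n)\log M+T\,b(n+1)\big\},
 \qquad\text{where }\ \Phi(n)=\sum_{k=1}^n\varphi(k).
\end{equation}
We prove that the minimax regret is, up to universal constants,
\begin{equation}\label{eq:rate}
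 \psi_T=\min\Big\{\sqrt{T\log M},\ \ r_T\max\big(1,D_T/r_T\big)^{\beta/2}\Big\}.
\end{equation}
It is attained by one algorithm, which is given none of the parameters and takes
$O(M)$ time per round. The upper bound holds for the expected \emph{maximum} of
the regret over time, and it extends to processes that do not mix, such as those
with seasonal components.

Thus dependence costs nothing as long as $D_T\lesssim r_T$. Beyond that point
the regret is a weighted geometric mean of $r_T$ and $D_T$, which is far below
their sum. For example, if only $b(k)\leq k^{-a}$ is known and $a\leq1$, a bound
$r_T+D_T$ would be no better than the worst-case one. Yet for $\beta>0$ the
rate~\eqref{eq:rate} is polynomially smaller than $\sqrt T$ for every $a>0$.
Similarly, with a gap $\Delta$ and $\varphi(k)=k^{-1/2}$, the past may favor a
suboptimal expert for $\Delta^{-2}$ rounds, but the regret remains
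$O((\log M)/\Delta)$.

\paragraph{Related work.}
The closest results are those of \citet{mg19} and \citet{kgv16} recalled above.
\citet{bgl25} extend the gap-dependent analysis of Decreasing Hedge to
$\varphi$-mixing losses, using concentration inequalities that involve sums of
mixing coefficients. We show that this algorithm cannot attain the optimal rate.
\citet{aaklm20} and \citet{ito21} study corruptions of bounded total size $\err$,
for which Ito obtains the optimal rate
$(\log M)/\Delta+\sqrt{\err(\log M)/\Delta}$. Viewing dependence as a corruption
generally makes $\err$ linear in $T$.

In statistical learning, mixing is usually handled by blocking \citep{yu94} or
by stability \citep{ad13}, and the mixing time then multiplies the variance.
For the square loss, \citet{ztpm24} move the explicit dependence on mixing to
additive terms. Their leading term is a long-run variance, which can itself be
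proportional to the mixing time. Such a factor is unavoidable for the excess risk
(Proposition~\ref{prop:limits}), but we show that it is absent from the regret.

Our algorithm borrows variance-based tuning from \citet{cms07}. That one can
profit from oscillations of the cumulative losses by departing from exponential
weights is an idea found in \citet{ekmw08} and \citet{kp11}. Negative movement
terms also occur in the analysis of optimistic algorithms \citep{rs13,sals15}.
There they are sums of squared increments, whereas we need first powers.
The corrector used below is the classical device of \citet{gordin69}, and our
lower bounds build on the Fano argument of \citet{mg19}.

\paragraph{Outline.}
Section~\ref{sec:algo} presents the algorithm and its deterministic guarantees.
Section~\ref{sec:main} gives a general upper bound (Theorem~\ref{thm:general}),
then the minimax rates under a Bernstein condition (Theorem~\ref{thm:minimax})
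and under a gap (Theorem~\ref{thm:gap}). Section~\ref{sec:limits} shows that two
standard approaches cannot give these rates. We conclude in
Section~\ref{sec:conclusion}, and Section~\ref{sec:proofs} contains the proofs.

\section{The expert problem and the Trend Hedge algorithm}\label{sec:algo}

Throughout, $M\geq4$ and $\Lambda=\log M>1$. The letters $C,c$ denote positive
universal constants. In round $t$ the learner selects a probability vector
$\bm v_t$ on $\{1,\dots,M\}$, observes $\bm\ell_t\in[0,1]^M$ and pays
$\ip{\bm v_t}{\bm\ell_t}$. With $L_{i,T}=\sum_{t\leq T}\ell_{i,t}$, let
\[
 R_T=\sum_{t=1}^T\ip{\bm v_t}{\bm\ell_t}-\min_iL_{i,T},
 \qquad R_T^*=\max_{0\leq t\leq T}R_t .
\]
For random losses with a reference expert $i^*$, write
$X_{i,t}=\ell_{i,t}-\ell_{i^*,t}$. The pseudo-regret
$\pseudo_T=\E\sum_{t\leq T}\ip{\bm v_t}{\bm X_t}$ satisfies
$\pseudo_T\leq\E R_T\leq\E R_T^*$. We prove upper bounds for the largest of these
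three quantities and lower bounds for the smallest.

The algorithm, which we call \emph{Trend Hedge}, runs in epochs.

\medskip\noindent\textbf{One epoch with learning rate $\eta\leq1/2$.}
Number the rounds of the epoch $s=1,2,\dots$. We keep Hedge weights $\bm u_s$ and
\emph{anchors} $\bm a_s$, starting from $u_{i,1}=a_{i,1}=1/M$. In round $s$, play
\begin{equation}\label{eq:play}
 v_{i,s}=u_{i,s}\big(1+z_{i,s}-\ip{\bm u_s}{\bm z_s}\big),
 \qquad z_{i,s}=\frac{u_{i,s}}{a_{i,s}}-1 .
\end{equation}
Then update
\[
 u_{i,s+1}=\frac{u_{i,s}e^{-\eta\ell_{i,s}}}{\sum_ju_{j,s}e^{-\eta\ell_{j,s}}},
 \qquad
 a_{i,s+1}=\begin{cases}
 a_{i,s}&\text{if }|u_{i,s+1}-a_{i,s}|<a_{i,s}/2,\\
 u_{i,s+1}&\text{otherwise.}\end{cases}
\]
We always have $|z_{i,s}|<1/2$, so $\bm v_s$ is a probability vector. It favors
the experts whose weight has grown since their anchor last moved. Define the
cumulative variance and the movement of the anchors by
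\[
 V_n=\sum_{s=1}^n\sum_iu_{i,s}\big(\ell_{i,s}-\ip{\bm u_s}{\bm\ell_s}\big)^2,
 \qquad K_n=\sum_{s=1}^n\|\bm a_{s+1}-\bm a_s\|_1 .
\]
The epoch ends after the first round $n$ with $V_n\geq\Lambda/\eta^2$.

\medskip\noindent\textbf{Choice of the learning rate.}
Start with $\eta=1/2$. The regret of an epoch is measured against the best expert
of that epoch. When an epoch ends, add up the regrets of all epochs played with
the current $\eta$, and halve $\eta$ if the sum is positive. In either case, start
a new epoch.

\begin{proposition}\label{prop:epoch}
Let $\bm\pi_s=\bm a_s/\|\bm a_s\|_1$. For any losses, any expert $i$ and any round
$n$ of an epoch,
\begin{align}
 \sum_{s=1}^n\big(\ip{\bm v_s}{\bm\ell_s}-\ell_{i,s}\big)
 &\leq\frac\Lambda\eta+5\eta V_n-\frac{K_n}{4\eta},\label{eq:negative}\\
 \sum_{s=1}^n\big(\ip{\bm\pi_s}{\bm\ell_s}-\ell_{i,s}\big)
 &\leq\frac{2\Lambda}\eta+\eta V_n+\frac{5K_n}\eta.\label{eq:anchor}
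\end{align}
Moreover, $\pi_{i,s}\geq u_{i,s}/3$ and
$\sum_{s\leq n}\|\bm\pi_{s+1}-\bm\pi_s\|_1\leq3K_n$.
\end{proposition}

By~\eqref{eq:negative}, the learner gains each time an anchor moves. The
distributions $\bm\pi_s$ are never played. In the analysis they serve as a
substitute for $\bm u_s$ whose movement is covered by these gains.

\begin{proposition}\label{prop:worst}
Let $2^{-J_T}$ be the learning rate used in round $T$. For any losses and any
$T\geq1$, Trend Hedge satisfies $R_T^*\leq14\Lambda\,2^{J_T}$ and
$R_T^*\leq14\sqrt{T\log M}$.
\end{proposition}

\section{Regret on dependent instances}\label{sec:main}

\subsection{Small regret when the losses are easy on average over time}

We start from an assumption that involves neither stationarity nor mixing.
It allows the variance-to-mean inequality behind fast rates to fail in any round,
provided that the failures are increments of a bounded process.

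\begin{definition}[Corrected Bernstein condition]\label{def:corrected}
Let the losses be adapted to a filtration $(\F_t)_{t\geq0}$, and let
$\lambda\in(0,1]$ and $\tau,\err\geq0$. The \emph{$(\lambda,\tau,\err)$-condition}
holds up to time $T$ if there are an expert $i^*$, adapted vectors
$\bm h_t\in[-\tau,\tau]^M$ and $\F_{t-1}$-measurable variables $e_t\geq0$ with
$\E\sum_{t\leq T}e_t\leq\err$, such that for all $i$ and $1\leq t\leq T$,
\begin{equation}\label{eq:corrected}
 \lambda\,\E[X_{i,t}^2\cond\F_{t-1}]
 \leq\E[X_{i,t}+h_{i,t}-h_{i,t-1}\cond\F_{t-1}]+e_t .
\end{equation}
\end{definition}

The learner need not observe the \emph{corrector} $\bm h_t$.

\begin{theorem}\label{thm:general}
If the $(\lambda,\tau,\err)$-condition holds up to time $T$, then Trend Hedge
satisfies
\[
 \E R_T^*\leq C\left(\frac{\log M}\lambda
 +\sqrt{\frac{(\tau\log M+\err)\log M}\lambda}\,\right).
\]
\end{theorem}

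\paragraph{Idea of the proof.}
Take $\err=0$. If the anchors move by a large multiple of $\Lambda$ during an
epoch, its regret is negative by~\eqref{eq:negative}. Until they do, $\bm\pi_s$
has regret $O(\Lambda/\eta)$ and total movement $O(\Lambda)$. We
average~\eqref{eq:corrected} under $\bm\pi_s$ and sum by parts. The corrector
contributes only $O(\tau\Lambda)$, however long the epoch lasts, so the expected
variance accumulated in the meantime is $O((1/\eta+\tau)\Lambda/\lambda)$.
This is much less than the variance $\Lambda/\eta^2$ needed to end the epoch as
soon as $1/\eta\gg1/\lambda+\sqrt{\tau/\lambda}$. At such learning rates a typical
epoch either never ends or ends with a profit, and $\eta$ is unlikely to be
halved again.

\begin{example}[Seasonality and corruption]
Suppose that $\E[X_{i,t}\cond\F_{t-1}]\geq\Delta+s_{i,t}$ for $i\neq i^*$, where
$\Delta\in(0,1]$, the $s_{i,t}$ are predictable and $s_{i^*,t}=0$. If all partial
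sums $\sum_{k\leq t}s_{i,k}$ lie in $[-\tau,\tau]$, take
$h_{i,t}=-\sum_{k\leq t}s_{i,k}$, $\lambda=\Delta$ and $e_t=0$. The regret is then
$O((1/\Delta+\sqrt{\tau/\Delta})\log M)$, although $\sum_t|s_{i,t}|$ may grow
linearly. This covers centered periodic components. Taking instead $\bm h_t=0$ and
$e_t=\max_i|s_{i,t}|$ gives the rate of \citet{ito21}.
\end{example}

\subsection{Minimax regret for every mixing profile}

\begin{definition}[Mixing profile]\label{def:mixing}
Let $\varphi,b$ be nonincreasing sequences with $0\leq b\leq\varphi\leq1$, let $P$
be a law on $[0,1]^M$, and let $\F_t=\sigma(\bm\ell_1,\dots,\bm\ell_t)$. Set
\[
 \delta_t(k)=\sup_A\big|\P(\bm\ell_{t+k}\in A\cond\F_t)-P(A)\big| .
\]
The losses are \emph{$(\varphi,b)$-mixing with marginal $P$} if
$\delta_t(k)\leq\varphi(k)$ almost surely and $\E\delta_t(k)\leq b(k)$, for all
$t\geq0$ and $k\geq1$.
\end{definition}

As in \citet{ad13}, these coefficients involve a single future round. For a
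stationary process they are at most the classical $\varphi$- and $\beta$-mixing
coefficients. Taking $b=\varphi$ imposes uniform mixing only, and taking
$\varphi\equiv1$ imposes mixing on average only. By Jensen's inequality, it
suffices to check the definition for a larger filtration.

Write $X_i=\ell_i-\ell_{i^*}$, where $i^*$ minimizes $\E_P\ell_i$. The law $P$ is
\emph{$(\beta,B)$-Bernstein} if $\E_PX_i^2\leq B(\E_PX_i)^\beta$ for all $i$. It
has \emph{gap} $\Delta$ if $\E_PX_i\geq\Delta$ for all $i\neq i^*$.

\begin{theorem}\label{thm:minimax}
Let $\beta\in[0,1]$, $B\geq2$ and $T\geq\log M$, and let $(\varphi,b)$ be any
profile. Let $\mathcal C$ be the class of $(\varphi,b)$-mixing processes with a
$(\beta,B)$-Bernstein marginal, and define $\psi_T$ by
\eqref{eq:iid}--\eqref{eq:rate}.
\begin{itemize}
\item On every process in $\mathcal C$, Trend Hedge satisfies
$\E R_T^*\leq C\psi_T$.
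\item Every algorithm has $\pseudo_T\geq c\,\psi_T$ on some stationary process
in $\mathcal C$.
\end{itemize}
\end{theorem}

For $\beta>0$ the regret is therefore $o(\sqrt T)$ whenever $b(k)\to0$, however
slowly. For polynomial profiles we obtain the exact exponents.

\begin{example}[Polynomial mixing]
Fix $B$, $\beta\in(0,1)$ and $a>0$, and let $m=T/\log M$. In both cases below the
minimax regret is of order $m^\gamma\log M$.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
Profile&$D_T/\log M$&$\gamma$&i.i.d.\ rate iff\\\hline
$\varphi\equiv1$, $b(k)=k^{-a}$&$\asymp m^{1/(1+a)}$&
$\max\big\{\frac{1-\beta}{2-\beta},\frac12-\frac{a\beta}{2(1+a)}\big\}$&
$a\geq\frac1{1-\beta}$\\
$\varphi(k)=b(k)=k^{-a}$, $a<1$&$\asymp m^{1-a}$&
$\max\big\{\frac{1-\beta}{2-\beta},\frac12-\frac{a\beta}2\big\}$&
$a\geq\frac1{2-\beta}$
\end{tabular}
\end{center}
\end{example}

\subsection{Constant regret with a gap}

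With a gap and uniform mixing, the regret stays bounded even if the coefficients
are not summable. It is governed by
\[
 N(\varepsilon)=\min\{n\geq1:\Phi(n)\leq\varepsilon n\}.
\]

\begin{theorem}\label{thm:gap}
Let $\Delta\in(0,1/8]$ and $\varphi(k)\to0$. On every $(\varphi,\varphi)$-mixing
process whose marginal has gap $\Delta$, Trend Hedge satisfies
\[
 \E\sup_{t\geq0}R_t\leq C\Big(\frac1\Delta+\sqrt{N(\Delta/4)}\Big)\log M .
\]
Conversely, for every algorithm there is a stationary process of this kind on
which, for all large enough $T$,
\[
 \pseudo_T\geq c\Big(\frac1\Delta+\sqrt{N(280\Delta)}\Big)\log M .
\]
\end{theorem}

For $\varphi(k)=k^{-a}$, both bounds are of order
$(\Delta^{-1}+\Delta^{-1/(2a)})\log M$, with constants depending on $a$.
The i.i.d.\ rate is thus attainable if and only if $a\geq1/2$.

A Markov chain has \emph{mixing time at most $\tau$} if, from every state, its law
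after $\tau$ steps is within $1/4$ of the stationary law in total variation.

\begin{corollary}\label{cor:markov}
Consider losses that are a function of a finite Markov chain with mixing time at
most $\tau\geq1$. If their stationary law is $(\beta,B)$-Bernstein, with $B\geq2$
and $T\geq\log M$, the minimax regret is of order~\eqref{eq:rate} with $\tau\log M$
in place of $D_T$. If it has gap $\Delta<1/280$, the minimax regret over an
unbounded horizon is of order
\[
 \frac{\log M}\Delta+\sqrt{\frac\tau\Delta}\,\log M .
\]
Trend Hedge attains both rates.
\end{corollary}

\section{Limitations of identification and of Decreasing Hedge}\label{sec:limits}

In the i.i.d.\ case, regret stops growing because the weights concentrate on the
best expert, and Decreasing Hedge does this at the optimal speed. Recall that it
plays $v_{i,t}\propto e^{-\eta_tL_{i,t-1}}$ with $\eta_t=c_0\sqrt{(\log M)/t}$.
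Neither this explanation nor this algorithm gives the rates above.

\begin{proposition}\label{prop:limits}
Let $\Delta\in(0,1/8]$ and let $\tau\geq1$ be an integer. Consider the processes
with profile $\varphi(k)=b(k)=\bm1(k<\tau)$ whose marginal has gap $\Delta$.
\begin{enumerate}
\item For every algorithm, on one of these processes,
$\sum_{t\geq1}\Delta\,\E[1-v_{i^*,t}]\geq\tau(\log M)/(256\Delta)$.
\item On one of these processes, Decreasing Hedge satisfies
$\liminf_T\pseudo_T\geq\sqrt{\tau\log M}/(128c_0\Delta)$.
\end{enumerate}
\end{proposition}

Take $M$ fixed and $\tau\asymp1/\Delta$. Evaluated on fresh samples from the
marginal, the weights of any algorithm may have cumulative excess risk of order
$\Delta^{-2}$. On the actual sequence, Decreasing Hedge may have regret of order
$\Delta^{-3/2}$, while Trend Hedge has regret $O(\Delta^{-1})$. The persistent
fluctuations that mislead the Hedge weights also produce the gains
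in~\eqref{eq:negative}.

\section{Conclusion}\label{sec:conclusion}

The effect of mixing on fast rates for the expert problem is described by the
single quantity $D_T$, through formula~\eqref{eq:rate}. One algorithm adapts to it
and to the Bernstein parameters at a constant cost. We have not optimized the
numerical constants, which are large. The lower bounds concern the coefficients of
Definition~\ref{def:mixing}. They also hold for classical $\beta$-mixing
(Remark~\ref{rem:beta}) and for Markov chains, but we do not claim them for a
general classical $\varphi$-mixing profile. Infinite classes of experts and
optimal deviation bounds are not treated here.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:epoch}}

Let $\xi_{i,s}=\ip{\bm u_s}{\bm\ell_s}-\ell_{i,s}$,
$\sigma_s^2=\sum_iu_{i,s}\xi_{i,s}^2$ and $Z_s=\sum_iu_{i,s}e^{\eta\xi_{i,s}}$, so
that $u_{i,s+1}=u_{i,s}e^{\eta\xi_{i,s}}/Z_s$. We have $\sum_iu_{i,s}\xi_{i,s}=0$,
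and $0\leq e^x-1-x\leq x^2$ on $[-1,1]$. Hence
\[
 1\leq Z_s\leq1+\eta^2\sigma_s^2,\qquad
 \sum_iu_{i,s}e^{2\eta\xi_{i,s}}\leq1+4\eta^2\sigma_s^2 .
\]
Expanding $\log u_{i,n+1}\leq0$ gives the usual bound
\begin{equation}\label{eq:hedge}
 \sum_{s\leq n}\xi_{i,s}\leq\Lambda/\eta+\eta V_n .
\end{equation}

\emph{The played weights.} Let $d_{i,s}=u_{i,s+1}-u_{i,s}$. Then
\[
 d_{i,s}-\eta u_{i,s}\xi_{i,s}
 =u_{i,s}\big(e^{\eta\xi_{i,s}}-1-\eta\xi_{i,s}\big)
 -u_{i,s}e^{\eta\xi_{i,s}}(1-1/Z_s).
\]
The right side is a difference of two nonnegative terms, each of which sums over
$i$ to $Z_s-1$. Also, $\sum_id_{i,s}^2/u_{i,s}
=Z_s^{-2}\sum_iu_{i,s}e^{2\eta\xi_{i,s}}-1\leq4\eta^2\sigma_s^2$ and
$a_{i,s}\geq2u_{i,s}/3$. Therefore
\begin{equation}\label{eq:increments}
 \sum_i|d_{i,s}-\eta u_{i,s}\xi_{i,s}|\leq2\eta^2\sigma_s^2,
 \qquad\sum_i\frac{d_{i,s}^2}{2a_{i,s}}\leq3\eta^2\sigma_s^2 .
\end{equation}
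Consider the potential $W_{i,s}=(u_{i,s}-a_{i,s})^2/(2a_{i,s})$. We have
\[
 W_{i,s}+z_{i,s}d_{i,s}+\frac{d_{i,s}^2}{2a_{i,s}}
 =\frac{(u_{i,s+1}-a_{i,s})^2}{2a_{i,s}}
 \geq W_{i,s+1}+\frac{|a_{i,s+1}-a_{i,s}|}4 .
\]
The last step is an equality if the anchor stays. If it moves, then $W_{i,s+1}=0$
and $|a_{i,s+1}-a_{i,s}|=|u_{i,s+1}-a_{i,s}|\geq a_{i,s}/2$. We sum over $i$ and
$s$, using $W_{i,1}=0$, $W_{i,n+1}\geq0$, $|z_{i,s}|\leq1/2$
and~\eqref{eq:increments}:
\[
 \frac{K_n}4\leq\eta\sum_{s\leq n}\sum_iu_{i,s}z_{i,s}\xi_{i,s}+4\eta^2V_n .
\]
By~\eqref{eq:play}, $\sum_iu_{i,s}z_{i,s}\xi_{i,s}=\ip{\bm u_s-\bm v_s}{\bm\ell_s}$.
Together with~\eqref{eq:hedge}, this proves~\eqref{eq:negative}.

\emph{The anchors.} Since $2u_{i,s}/3\leq a_{i,s}\leq2u_{i,s}$, we have
$2/3\leq\|\bm a_s\|_1\leq2$ and $1/3\leq\pi_{i,s}/u_{i,s}\leq3$. Moreover,
\[
 \|\bm\pi_{s+1}-\bm\pi_s\|_1\leq\frac{2\|\bm a_{s+1}-\bm a_s\|_1}{\|\bm a_s\|_1}
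 \leq3\|\bm a_{s+1}-\bm a_s\|_1 .
\]
This gives the last two claims. As $Z_s\geq1$, we have
$-\eta\xi_{i,s}\leq\log(u_{i,s}/u_{i,s+1})$, and so
\[
 \eta\ip{\bm\pi_s-\bm u_s}{\bm\ell_s}
 \leq\kl(\bm\pi_s,\bm u_{s+1})-\kl(\bm\pi_s,\bm u_s).
\]
The divergence is convex in its first argument, and
$|\log(\pi_{i,s}/u_{i,s+1})|\leq\log3+\eta\leq5/3$. Hence
\[
 \kl(\bm\pi_s,\bm u_{s+1})-\kl(\bm\pi_{s+1},\bm u_{s+1})
 \leq\sum_i(\pi_{i,s}-\pi_{i,s+1})\log\frac{\pi_{i,s}}{u_{i,s+1}}
 \leq5\|\bm a_{s+1}-\bm a_s\|_1 .
\]
Combining the last two displays and telescoping,
\[
 \eta\sum_{s\leq n}\ip{\bm\pi_s-\bm u_s}{\bm\ell_s}
 \leq\kl(\bm\pi_{n+1},\bm u_{n+1})+5K_n\leq\log3+5K_n .
\]
Since $\log3\leq\Lambda$, adding~\eqref{eq:hedge} proves~\eqref{eq:anchor}.\qed

\subsection{Proof of Proposition~\ref{prop:worst}}

Since $\sigma_s^2\leq1/4$, we have $\eta^2V_n\leq\Lambda+1/16\leq6\Lambda/5$
throughout an epoch. By~\eqref{eq:negative}, the regret over its first $n$ rounds
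is at most
\begin{equation}\label{eq:epochregret}
 (7\Lambda-K_n/4)/\eta .
\end{equation}
Call \emph{level $j$} the set of epochs played with $\eta=2^{-j}$. When an epoch
starts, the earlier epochs of its level have nonpositive total regret. So the
total for level $j$ never exceeds $7\Lambda2^j$. The overall regret is at most the
sum of the regrets of the epochs, whence
$R_T^*\leq7\Lambda\sum_{j=1}^{J_T}2^j\leq14\Lambda2^{J_T}$.

If $J_T\geq2$, an epoch of level $J_T-1$ has ended, so $\Lambda4^{J_T-1}\leq T/4$
and $2^{J_T}\leq\sqrt{T/\Lambda}$. If $J_T=1$, then
$R_T^*\leq\min(T,14\Lambda)\leq\sqrt{14T\Lambda}$.\qed

\subsection{Proof of Theorem~\ref{thm:general}}

An epoch that ends by round $T$ is called \emph{good} if its final movement is at
least $56\Lambda$, and \emph{bad} otherwise. By~\eqref{eq:epochregret}, a good
epoch has regret at most $-7\Lambda/\eta$, and a bad one at most $7\Lambda/\eta$.
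A level can therefore be left only when it contains more bad epochs than good ones.

\begin{lemma}\label{lem:bad}
Suppose that an epoch with learning rate $\eta$ starts just after a stopping time
$\kappa$. Let $\bar e$ be the sum of the $e_t$ over its rounds $t\leq T$. On
$\{\kappa<T\}$,
\[
 \P(\text{the epoch is bad}\cond\F_\kappa)
 \leq\frac{900\eta}\lambda+\frac{540\eta^2\tau}\lambda
 +\frac{3\eta^2}{\lambda\Lambda}\E[\bar e\cond\F_\kappa].
\]
\end{lemma}

\begin{proof}
Index all quantities by the local time $s=t-\kappa$. Let $n$ be the first local
time at which the epoch ends, or $K_n\geq56\Lambda$, or $\kappa+n=T$. In one round
the anchors move by at most $\|\bm a_s\|_1+\|\bm u_{s+1}\|_1\leq3$, so
$K_n\leq59\Lambda$. The weights $\pi_{i,s}\bm1(s\leq n)$ are predictable.
Multiplying~\eqref{eq:corrected} by them and summing gives
\begin{equation}\label{eq:summed}
 \lambda\,\E\Big[\sum_{s\leq n}\sum_i\pi_{i,s}X_{i,s}^2\,\Big|\,\F_\kappa\Big]
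 \leq\E\Big[\sum_{s\leq n}\ip{\bm\pi_s}{\bm X_s}
 +\sum_{s\leq n}\ip{\bm\pi_s}{\bm h_s-\bm h_{s-1}}+\bar e\,\Big|\,\F_\kappa\Big].
\end{equation}
By~\eqref{eq:anchor}, the first sum on the right is at most
$(2+6/5+295)\Lambda/\eta\leq300\Lambda/\eta$. The second equals
\[
 \ip{\bm\pi_n}{\bm h_n}-\ip{\bm\pi_1}{\bm h_0}
 +\sum_{s<n}\ip{\bm\pi_s-\bm\pi_{s+1}}{\bm h_s}
 \leq\tau(2+3K_n)\leq180\tau\Lambda .
\]
On the left, $\sum_i\pi_{i,s}X_{i,s}^2\geq\frac13\sum_iu_{i,s}X_{i,s}^2
\geq\sigma_s^2/3$, because a variance is at most the second moment about any point.
If the epoch is bad, then $n$ is its last round and $V_n\geq\Lambda/\eta^2$. The
left side of~\eqref{eq:summed} is thus at least $\lambda\Lambda/(3\eta^2)$ times
the conditional probability of a bad epoch. Rearranging proves the lemma.
\end{proof}

Let $j_0$ be the smallest integer such that
\begin{equation}\label{eq:j0}
 2^{j_0}\geq\max\Big\{\frac{8100}\lambda,\ 70\sqrt{\frac\tau\lambda},\
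 3\sqrt{\frac\err{\lambda\Lambda}}\Big\}.
\end{equation}
For $j\geq j_0$ and $\eta=2^{-j}$, the first two terms in Lemma~\ref{lem:bad} add
up to at most $2/9$. Let $Q_j=\P(J_T\geq j)$. We claim that
\begin{equation}\label{eq:recursion}
 Q_{j+1}\leq\frac{Q_j}3+\frac{3\cdot4^{-j}\err}{\lambda\Lambda}
 \qquad(j\geq j_0).
\end{equation}
Fix $j$ and set $G_0=\frac13\bm1(J_T\geq j)$. If $G_{k-1}\in\{0,1\}$, set
$G_k=G_{k-1}$. Otherwise, set
\[
 G_k=\begin{cases}
 3G_{k-1}&\text{if the $k$-th epoch of level $j$ is bad,}\\
 G_{k-1}/3&\text{if it is good,}\\
 0&\text{if it has not ended by round $T$.}\end{cases}
\]
As long as $0<G_{k-1}<1$, bad epochs have never outnumbered good ones. The
algorithm is then still at level $j$, and $G_{k-1}\leq1/3$ is known when the $k$-th
epoch starts. Let $\bar e_k$ be the sum of the $e_t$ over the rounds $t\leq T$ of
that epoch, with $\bar e_k=0$ if there are none. By Lemma~\ref{lem:bad} and the
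identity $\frac13+3\cdot\frac29=1$,
\[
 \E G_k\leq\E G_{k-1}+\frac{3\cdot4^{-j}}{\lambda\Lambda}\E\bar e_k .
\]
If $J_T\geq j+1$, then $G_T=1$. Summing over $k\leq T$ proves~\eqref{eq:recursion}.

The sum $S=\sum_{j\geq j_0}2^jQ_j$ is finite, since $J_T\leq T$.
Multiplying~\eqref{eq:recursion} by $2^{j+1}$, summing and using~\eqref{eq:j0},
\[
 S\leq2^{j_0}+\frac23S+\frac{12\cdot2^{-j_0}\err}{\lambda\Lambda}
 \leq\frac23S+\frac73\,2^{j_0}.
\]
Hence $\E2^{J_T}\leq2^{j_0}+S\leq8\cdot2^{j_0}$, and
$\E R_T^*\leq112\Lambda2^{j_0}$ by Proposition~\ref{prop:worst}. Finally, $2^{j_0}$
is at most twice the right side of~\eqref{eq:j0}.\qed

\subsection{Proof of the upper bounds in Theorems~\ref{thm:minimax}
and~\ref{thm:gap}}\label{sec:upper}

\begin{lemma}\label{lem:corrector}
Let the losses be $(\varphi,b)$-mixing with marginal $P$. Let $\lambda\in(0,1/2]$
and $\mu=\min_{i\neq i^*}\E_P[X_i-\lambda X_i^2]$. For every $n\geq0$,
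inequality~\eqref{eq:corrected} holds with a corrector bounded by $2\Phi(n)$ and
with $e_t=(2\delta_{t-1}(n+1)-\mu)_+$.
\end{lemma}

\begin{proof}
Let $g_{i,t}=X_{i,t}-\lambda X_{i,t}^2$ and $\mu_i=\E_P[X_i-\lambda X_i^2]$. The
map $x\mapsto x-\lambda x^2$ sends $[-1,1]$ onto an interval of length $2$, so
$|\E[g_{i,t+k}\cond\F_t]-\mu_i|\leq2\delta_t(k)$. Define
$h_{i,t}=\sum_{k=1}^n(\E[g_{i,t+k}\cond\F_t]-\mu_i)$. Then $|h_{i,t}|\leq2\Phi(n)$,
and telescoping gives
\[
 \E[g_{i,t}+h_{i,t}-h_{i,t-1}\cond\F_{t-1}]=\E[g_{i,t+n}\cond\F_{t-1}].
\]
This is zero for $i=i^*$, and at least $\mu-2\delta_{t-1}(n+1)$ for $i\neq i^*$.
\end{proof}

\emph{Bernstein marginal.} Let $w=\max(r_T,D_T)$. Since
$r_T^{2-\beta}=B\Lambda T^{1-\beta}$,
\begin{equation}\label{eq:psi}
 \psi_T^2=\min\big\{T\Lambda,\ r_T^{2-\beta}w^\beta\big\}
 =T\Lambda\min\big\{1,\ B(w/T)^\beta\big\}.
\end{equation}
If $\psi_T^2=T\Lambda$, Proposition~\ref{prop:worst} applies. Otherwise
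$y=w/T\leq1$, and we take $\lambda=y^{1-\beta}/B\leq1/2$. For all $x\geq0$ we have
$y^{1-\beta}x^\beta\leq x+y$, so the Bernstein condition gives $\mu\geq-y$. By
Lemma~\ref{lem:corrector}, the $(\lambda,\tau,\err)$-condition holds with
\[
 \tau\Lambda+\err=w+2\big(\Phi(n)\Lambda+Tb(n+1)\big).
\]
The infimum of the right side over $n$ is at most $3w$. Also
$\Lambda/\lambda=r_T^{2-\beta}w^{\beta-1}\leq r_T\leq\psi_T$.
Theorem~\ref{thm:general} now gives
$\E R_T^*\leq C\big(r_T+(3r_T^{2-\beta}w^\beta)^{1/2}\big)\leq3C\psi_T$.

\emph{Marginal with a gap.} Take $\lambda=\Delta/2$, so that $\mu\geq\Delta/2$, and
$n=N(\Delta/4)$. Then $\varphi(n+1)\leq\Phi(n)/n\leq\Delta/4$, so $e_t=0$.
Moreover $\tau/\lambda=4\Phi(n)/\Delta\leq n$. Theorem~\ref{thm:general} and
monotone convergence as $T\to\infty$ give the claim.\qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:minimax}
and~\ref{thm:gap}}\label{sec:lower}

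We add rare ``storms'' to a hard i.i.d.\ instance. They make the marginal easy, but
each of them reveals only one bit about the best expert.

\paragraph{The instances.}
Fix $T\geq\Lambda$, $q\in(0,1]$, $\theta\in(0,1/2]$ and an integer
$0\leq n\leq T/\Lambda$, and let $\rho=\Lambda/(16T)$. An instance \emph{with
storms} uses $f(0)=1$, $f(k)=\varphi(k)/2$ for $1\leq k\leq n$, and $f(k)=0$ for
$k>n$. An instance \emph{without storms} uses $f\equiv0$ and $n=0$. Under
$\P_{i^*}$, draw the following variables independently, for all $t\in\mathbb Z$:
\begin{itemize}
\item an indicator of a \emph{shock}, of mean $\rho$, and a uniformly random subset
$H_t$ of $\{1,\dots,M\}\setminus\{i^*\}$;
\item a uniform variable $U_t$ on $[0,1]$, and a Bernoulli variable $A_t$ of
mean $q$;
\item Bernoulli variables $Y_{i,t}$, of mean $1/2-\theta$ for $i=i^*$ and $1/2$
otherwise.
\end{itemize}
Let $s(t)\leq t$ be the time of the latest shock. Round $t$ is \emph{stormy} if
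$U_t<f(t-s(t))$. Set $\ell_{i,t}=1$ if round $t$ is stormy and $i\in H_{s(t)}$, and
$\ell_{i,t}=A_tY_{i,t}$ otherwise. The process is stationary, and it is i.i.d.\
without storms.

\paragraph{The marginal.}
Let $p$ be the probability that a round is stormy. With storms, since
$\rho n\leq1/16$,
\begin{equation}\label{eq:p}
 p=\sum_{k=0}^n\rho(1-\rho)^kf(k)\geq\frac{15\Lambda}{512\,T}\big(2+\Phi(n)\big).
\end{equation}
For $i\neq i^*$ we have $X_i\in\{-1,0,1\}$ and $P(X_i=-1)\leq q/4$. Thus
\begin{equation}\label{eq:moments}
 \E_PX_i=q\theta+\frac p2\Big(1-\frac q2\Big)\geq\frac p4,
 \qquad\E_PX_i^2\leq\E_PX_i+\frac q2 .
\end{equation}
Without storms, $\E_PX_i=q\theta$ and $\E_PX_i^2=q/2$.

\paragraph{The mixing coefficients.}
Condition on all variables up to time $t$. Let $\bm\ell'_{t+k}$ be defined like
$\bm\ell_{t+k}$, except that the round is declared not stormy if there is no shock
in $(t,t+k]$. This vector is independent of the conditioning. It differs from
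$\bm\ell_{t+k}$ with conditional probability at most $\omega=f(t+k-s(t))$. Its law
is therefore within $\omega$ of the conditional law of $\bm\ell_{t+k}$, and within
$\E\omega$ of $P$. Since $\omega\leq f(k)$ and
$\E\omega\leq\rho\sum_{j\geq k}f(j)$, we obtain
\begin{equation}\label{eq:coefficients}
 \delta_t(k)\leq\varphi(k)\bm1(k\leq n),\qquad
 \E\delta_t(k)\leq\rho\,\Phi(n)\bm1(k\leq n).
\end{equation}

\begin{lemma}\label{lem:fano}
Assume that $32\theta^2qT\leq\Lambda$. For every algorithm there is $i^*$ such
that, under $\P_{i^*}$, $\pseudo_{T'}\geq q\theta T/4$ for all $T'\geq T$.
\end{lemma}

\begin{proof}
Let $\mathbb Q$ be the law under which all $Y_{i,t}$ are fair and the $H_t$ are
uniform subsets of $\{1,\dots,M\}$. The first $T$ loss vectors are determined by
the shock times, the $U_t$, the $A_t$, the sets $H_s$ at shocks $s\in[1-n,T]$, and
the $Y_{i,t}$ at times $t\in[1,T]$ with $A_t=1$. In the divergence between
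$\P_{i^*}$ and $\mathbb Q$ on these data, each set contributes $\log2$ and each
such time contributes at most $4\theta^2$. The divergence is thus at most
$\rho(T+n)\log2+4\theta^2qT\leq\Lambda/4$.

Fix $t\leq T$ and let $x=M^{-1}\sum_i\E_iv_{i,t}$. The same average under
$\mathbb Q$ equals $1/M$. By data processing and convexity, the divergence between
the Bernoulli laws of means $x$ and $1/M$ is at most $\Lambda/4$. It is also at
least $x\Lambda-\log2$. As $M\geq4$, we get Fano's inequality
\begin{equation}\label{eq:fano}
 \frac1M\sum_i\E_iv_{i,t}\leq\frac34 .
\end{equation}
Next, $X_{i,t}\geq A_t(Y_{i,t}-Y_{i^*,t})$, and the right side is independent of
the past. Every round therefore contributes at least
$q\theta\,\E_{i^*}[1-v_{i^*,t}]\geq0$ to the pseudo-regret. Averaging over $i^*$
concludes the proof.
\end{proof}

\paragraph{Bernstein marginal.}
We have $\Lambda\leq r_T$ and $\Lambda\leq\psi_T\leq\sqrt{T\Lambda}$. Let
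$\alpha=1/280$ and choose
\[
 q=\frac{\alpha\psi_T^2}{T\Lambda}\leq1,\qquad
 \theta=\frac\Lambda{2\psi_T}\leq\frac12 .
\]
Then $32\theta^2qT=8\alpha\Lambda\leq\Lambda$, and Lemma~\ref{lem:fano} gives
$\pseudo_T\geq\alpha\psi_T/8$. It remains to choose the storms so that the
instances belong to $\mathcal C$.

If $D_T\leq r_T$, use no storms. Then $\psi_T\leq r_T$, so
$\psi_T^2\leq B\Lambda T^{1-\beta}\psi_T^\beta$. Hence
\[
 \frac q2\leq\frac\alpha2B\Big(\frac{\psi_T}T\Big)^\beta
 \leq B\Big(\frac{\alpha\psi_T}{2T}\Big)^\beta=B(q\theta)^\beta ,
\]
which is the Bernstein condition.

If $D_T>r_T$, use storms, and let $n$ be the largest integer in $[0,T/\Lambda]$
with $\Lambda\Phi(n)\leq Tb(n)$, where $b(0)=1$. For $k\leq n$ we have
$\rho\Phi(n)\leq b(n)\leq b(k)$, so the process is $(\varphi,b)$-mixing
by~\eqref{eq:coefficients}. We also have $Tb(n+1)\leq\Lambda\Phi(n+1)$. If
$n+1\leq T/\Lambda$, this follows from the maximality of $n$. Otherwise it follows
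from $Tb(n+1)\leq\Lambda(n+1)\varphi(n+1)$. Consequently
$D_T\leq\Lambda(2\Phi(n)+1)$, and \eqref{eq:p} and \eqref{eq:moments} give
\[
 \E_PX_i\geq\frac p4\geq\frac{15D_T}{4096\,T}\geq\frac{\alpha D_T}T
 \qquad(i\neq i^*).
\]
By~\eqref{eq:psi}, $q\leq\alpha B(D_T/T)^\beta\leq B(\E_PX_i)^\beta$. Using
\eqref{eq:moments} and $B\geq2$, we conclude that
$\E_PX_i^2\leq(1+B/2)(\E_PX_i)^\beta\leq B(\E_PX_i)^\beta$. This proves
Theorem~\ref{thm:minimax}.

\paragraph{Marginal with a gap.}
It suffices to obtain each of the two terms separately. We take $q=1$.

For the first term, use no storms, $\theta=\Delta$ and
$T=\lfloor\Lambda/(32\Delta^2)\rfloor\geq\Lambda/(64\Delta^2)\geq\Lambda$.
Lemma~\ref{lem:fano} gives the lower bound $\Lambda/(256\Delta)$, as in
\citet[Proposition~2]{mg19}.

For the second term we may assume that $n=N(280\Delta)-1\geq1$, so that
$\Phi(n)>280\Delta n$. Use storms, $T=\lceil n\Lambda\rceil\leq2n\Lambda$ and
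$\theta=\sqrt{\Lambda/(32T)}$. The process is $(\varphi,\varphi)$-mixing
by~\eqref{eq:coefficients}. By~\eqref{eq:p} and~\eqref{eq:moments}, its gap is at
least $15\Phi(n)/(4096n)\geq\Delta$. Lemma~\ref{lem:fano} gives the lower bound
$\sqrt{T\Lambda/512}\geq\Lambda\sqrt{N(280\Delta)}/32$. This proves
Theorem~\ref{thm:gap}.\qed

\begin{remark}\label{rem:beta}
Unless there is a shock in $[t+k-n,t]$, ignoring the shocks up to time $t$ changes
none of $\bm\ell_{t+k},\bm\ell_{t+k+1},\dots$. The argument
for~\eqref{eq:coefficients} therefore bounds the classical $\beta$-mixing
coefficient by $2\rho n\bm1(k\leq n)$. When $\varphi\equiv1$, this is at most $b(k)$
for the $n$ chosen in the proof of Theorem~\ref{thm:minimax}.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:markov}}

After $k$ steps, a chain with mixing time at most $\tau$ is within
$2^{-\lfloor k/\tau\rfloor}$ of its stationary law \citep[Section~4.5]{lp17}. With
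$\varphi=b$ equal to this sequence, $\Phi(n)\leq2\tau$ for all $n$. Hence
$D_T\leq2\tau\Lambda$ and $N(\Delta/4)\leq\lceil8\tau/\Delta\rceil$, which gives
the upper bounds.

For the lower bounds, take $\varphi(k)=b(k)=\bm1(k<\tau)$ in
Section~\ref{sec:lower}, so that $f(k)=0$ for $k\geq\tau$. The vector $\bm\ell_t$,
together with the shock indicators and the sets $H_s$ for $t-\tau<s\leq t$, forms a
finite Markov chain. It is exactly stationary after $\tau$ steps. For this profile,
$D_T=\min(T,(\tau-1)\Lambda)$, so $\max(r_T,D_T)\geq\min(T,\tau\Lambda)/2$.
By~\eqref{eq:psi}, the truncation at $T$ does not affect the rate. Finally,
$N(\varepsilon)\geq(\tau-1)/\varepsilon$ for $\varepsilon<1$, which gives the case
of a gap.\qed

\subsection{Proof of Proposition~\ref{prop:limits}}

For the first claim, take the instance without storms with $q=1$ and
$\theta=\Delta$, and repeat each loss vector $\tau$ times. Let
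$T=\lfloor\Lambda/(32\Delta^2)\rfloor$. The first $\tau T$ rounds reveal only $T$
vectors, so~\eqref{eq:fano} holds for all $t\leq\tau T$. For some $i^*$, the sum is
therefore at least $\Delta\tau T/4\geq\tau\Lambda/(256\Delta)$.

For the second claim, let $\ell_{1,t}=1/2$ and $\ell_{i,t}=Y_{\lceil t/\tau\rceil}$
for all $i\geq2$, where the $Y_j$ are i.i.d.\ Bernoulli variables of mean
$1/2+\Delta$. Let $S_t=L_{2,t}-L_{1,t}$. With $\mathrm{Ent}$ the Shannon entropy,
define
\[
 \Psi_t(\bm L)=-\frac1{\eta_t}\log\sum_ie^{-\eta_tL_i}
 =\min_{\bm v}\Big\{\ip{\bm v}{\bm L}-\frac{\mathrm{Ent}(\bm v)}{\eta_t}\Big\}.
\]
By Jensen's inequality,
$\ip{\bm v_t}{\bm\ell_t}\geq\Psi_t(\bm L_t)-\Psi_t(\bm L_{t-1})$. If $S_t\leq0$, all
coordinates of the minimizer in $\Psi_t(\bm L_t)$ are at most $1/(M-1)$, so its
entropy is at least $\Lambda/2$. Inserting this minimizer in $\Psi_{t+1}(\bm L_t)$
gives
\[
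 \Psi_t(\bm L_t)-\Psi_{t+1}(\bm L_t)
 \geq\frac\Lambda2\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)\bm1(S_t\leq0).
\]
Summing and using $\Psi_1(0)\leq0$,
\[
 \pseudo_T\geq\frac\Lambda2\sum_{t\leq T}
 \Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)\P(S_t\leq0)
 -\frac1{\eta_{T+1}}\E\log\big(1+(M-1)e^{-\eta_{T+1}S_T}\big).
\]
The last term tends to zero. Indeed, $|S_T|\leq T$, and by Hoeffding's inequality
$S_T\geq\Delta T/2$ outside an event of exponentially small probability.

Let $m=\lfloor1/(32\Delta^2)\rfloor\geq\max(2,1/(64\Delta^2))$. By Pinsker's
inequality, the law of $Y_1,\dots,Y_m$ is within $\sqrt{2m\Delta^2}\leq1/4$ of that
of fair coins, under which $S_t$ is symmetric. Hence $\P(S_t\leq0)\geq1/4$ for
$t\leq\tau m$, and
\[
 \liminf_{T\to\infty}\pseudo_T
 \geq\frac{\sqrt\Lambda}{8c_0}\big(\sqrt{\tau m+1}-1\big)
 \geq\frac{\sqrt{\tau m\Lambda}}{16c_0}
 \geq\frac{\sqrt{\tau\Lambda}}{128c_0\Delta}.
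\]
This proves the second claim.\qed

\begin{thebibliography}{99}\small
\bibitem[Agarwal and Duchi(2013)]{ad13} A.~Agarwal and J.~Duchi. The generalization
ability of online algorithms for dependent data. \emph{IEEE Trans. Inform. Theory},
59, 2013.
\bibitem[Amir et~al.(2020)]{aaklm20} I.~Amir, I.~Attias, T.~Koren, R.~Livni and
Y.~Mansour. Prediction with corrupted expert advice. \emph{NeurIPS}, 2020.
\bibitem[Ballarin et~al.(2025)]{bgl25} G.~Ballarin, L.~Grigoryeva and Y.~C.~Li. From
many models, one: macroeconomic forecasting with reservoir ensembles.
arXiv:2512.13642, 2025.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl06} N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Cesa-Bianchi et~al.(2007)]{cms07} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz.
Improved second-order bounds for prediction with expert advice. \emph{Machine
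Learning}, 66, 2007.
\bibitem[Even-Dar et~al.(2008)]{ekmw08} E.~Even-Dar, M.~Kearns, Y.~Mansour and
J.~Wortman. Regret to the best vs.\ regret to the average. \emph{Machine Learning},
72, 2008.
\bibitem[Freund and Schapire(1997)]{fs97} Y.~Freund and R.~Schapire. A
decision-theoretic generalization of on-line learning and an application to boosting.
\emph{J. Comput. System Sci.}, 55, 1997.
\bibitem[Gaillard et~al.(2014)]{gsv14} P.~Gaillard, G.~Stoltz and T.~van Erven. A
second-order bound with excess losses. \emph{COLT}, 2014.
\bibitem[Gordin(1969)]{gordin69} M.~I.~Gordin. The central limit theorem for
stationary processes. \emph{Dokl. Akad. Nauk SSSR}, 188, 1969.
\bibitem[Ito(2021)]{ito21} S.~Ito. On optimal robustness to adversarial corruption in
online decision problems. \emph{NeurIPS}, 2021.
\bibitem[Kapralov and Panigrahy(2011)]{kp11} M.~Kapralov and R.~Panigrahy. Prediction
strategies without loss. \emph{NIPS}, 2011.
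\bibitem[Koolen et~al.(2016)]{kgv16} W.~Koolen, P.~Gr\"unwald and T.~van Erven.
Combining adversarial guarantees and stochastic fast rates in online learning.
\emph{NIPS}, 2016.
\bibitem[Levin and Peres(2017)]{lp17} D.~Levin and Y.~Peres. \emph{Markov Chains and
Mixing Times}, second edition. American Mathematical Society, 2017.
\bibitem[Mourtada and Ga\"iffas(2019)]{mg19} J.~Mourtada and S.~Ga\"iffas. On the
optimality of the Hedge algorithm in the stochastic regime. \emph{J. Mach. Learn.
Res.}, 20, 2019.
\bibitem[Rakhlin and Sridharan(2013)]{rs13} A.~Rakhlin and K.~Sridharan. Optimization,
learning, and games with predictable sequences. \emph{NIPS}, 2013.
\bibitem[Syrgkanis et~al.(2015)]{sals15} V.~Syrgkanis, A.~Agarwal, H.~Luo and
R.~Schapire. Fast convergence of regularized learning in games. \emph{NIPS}, 2015.
\bibitem[Yu(1994)]{yu94} B.~Yu. Rates of convergence for empirical processes of
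stationary mixing sequences. \emph{Ann. Probab.}, 22, 1994.
\bibitem[Ziemann et~al.(2024)]{ztpm24} I.~Ziemann, S.~Tu, G.~Pappas and N.~Matni. Sharp
rates in dependent learning theory: avoiding sample size deflation for the square
loss. arXiv:2402.05928, 2024.
\end{thebibliography}

\end{document}
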